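# The Price of Densifying: Recovering Cuts from an Optimal Intersecting Block Graph Can Require Doubly Exponential Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The densifying regularity lemma replaces a directed graph by a low-rank Intersecting Block Graph (IBG), fitted by least squares with a small weight on non-edges. We ask whether the optimal IBG, with real-valued affiliations, determines the cuts of the graph. At a fixed edge density, the unweighted fit of rank $K$ does so with error $O(K^{-1/2})$. For every sufficiently small rational density, we show that the weighted fit does far worse. We construct two regular graphs at constant cut distance that have exactly the same optimal IBGs at almost all ranks up to $K$. Even if the rank is chosen after seeing the graph, every decoder of a single optimal IBG of rank at most $K$ has worst-case error $\Omega(1/\log\log K)$. Accuracy $\epsilon$ therefore requires rank $2^{2^{\Omega(1/\epsilon)}}$. An entrywise decoder attains this rate when bounding the entries of the fit costs only a polynomial increase in rank, as it does for our examples. It attains $O(1/\log^*K)$ on all graphs of the given density. For near-optimal IBGs, the lower bounds extend to graphs of large constant average degree.

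## 1 Introduction

A low-rank summary of a large graph is useful only if it keeps the structure that a downstream task needs. The weak regularity lemma (Frieze & Kannan, 1999) gives such a guarantee: the summary predicts the number of edges between any two node sets. Finkelshtein et al. (2024) built a learning pipeline on it, by showing that minimizing the Frobenius error also controls the cut error.

The rank needed for this guarantee grows as the graph becomes sparser (Alon, 2015). Kouchly et al. (2025) remove this dependence by lowering the weight of non-edges. They draw a rank uniformly from $[K]$ and fit an *Intersecting Block Graph* (IBG) in the weighted Frobenius norm. They prove that the resulting *densifying cut similarity* is of order $K^{-1/2}$, and interpret the IBG as a denser graph with the same structure as the input.

However, the weights in this similarity depend on the input graph, which the pipeline then discards. The lemma therefore leaves open what the IBG alone says about the graph. A natural improvement would assert that it determines the cuts, at least at a fixed density, where the unweighted fit does.

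**Our contribution.** We show how far such an improvement can go. We consider exact minimizers with real-valued affiliations and a zero signal, on directed graphs of a fixed small density.

- **With a uniformly random rank, the improvement is false.** Two regular graphs, one containing a homophilic bisection and the other a heterophilic one, have identical optimal IBGs with probability $1-O(K^{-1/2})$ (Theorem 3.1). The bisection is one of their four leading singular vectors.
- **Every way of choosing the rank has a doubly exponential cost.** For any rule that assigns to each graph a rank in $[K]$, two graphs at cut distance $\Omega(1/\log\log K)$ receive the same rank and share an optimal IBG (Theorem 3.2).
- **Decoding is possible.** Undoing the weighting entrywise, at a suitable random rank, gives expected error $O(1/\log^*K)$. Under a boundedness condition that our examples satisfy, it gives the optimal $O(1/\log\log K)$ (Theorem 3.3).

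For near-optimal IBGs, the lower bounds hold at every sufficiently large average degree (Proposition 3.4). Classical lower bounds for regularity show that no simple approximation exists. Here a good approximation exists at rank $O(1/\epsilon^2)$, and the loss selects a different one. Related work is discussed in Appendix A.

## 2 Basic definitions and notations

**Graphs.** Fix rational numbers $\Gamma>0$ and $0<p\le 1/(12(1+\Gamma))$. Let $\mathcal G_p$ be the set of adjacency matrices $A\in\{0,1\}^{N\times N}$, for any $N$, with $E=pN^2$ edges. Graphs are directed and may have loops. The average degree is $d=pN$. The *cut distance* is
$$d_\square(A,B)=\frac1E\max_{\mathcal U,\mathcal V\subset[N]}\Big|\sum_{i\in\mathcal U}\sum_{j\in\mathcal V}(a_{ij}-b_{ij})\Big|.$$
Unless stated otherwise, implied constants and the phrase "large $K$" may depend on $\Gamma$ and $p$.

**Densifying weights.** Following Kouchly et al. (2025), let $q_{ij}=1$ on edges and $q_{ij}=e:=\Gamma p/(1-p)$ on non-edges. The densifying cut similarity $\sigma_\square(A\|C)$ is defined like $d_\square(A,C)$, with each summand multiplied by $q_{ij}$. The loss is
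$$\mathcal L_A(C)=\frac1E\sum_{i,j}q_{ij}(a_{ij}-c_{ij})^2 .$$

**Fits.** An IBG with $m$ communities is a matrix $C=U\operatorname{diag}(r)V^\top$ with $U,V\in\mathbb R^{N\times m}$. A *rank-$m$ fit* of $A$ minimizes $\mathcal L_A$ over these matrices. A *$\delta$-fit* has loss at most $1+\delta$ times the minimum. This is the setting of Theorem 4.1 of Kouchly et al. (2025), with soft affiliation model $\mathbb R^N$ and zero signal.

**The unweighted benchmark.** With equal weights, the fit is the truncated SVD $A_m$. The $(m+1)$-th singular value of $A$ is at most $\sqrt{E/m}$, so $d_\square(A,A_m)\le(pm)^{-1/2}$ for every $m$.

## 3 Recovering cuts from intersecting blocks

### 3.1 A community that the optimal IBG erases

**Theorem 3.1.** *There are $c_0=c_0(\Gamma)>0$ and $\Lambda_0=\Lambda_0(\Gamma,p)$ with the following property. For every large $K$, there are $d$-regular graphs $A^+,A^-\in\mathcal G_p$ on the same nodes with $d_\square(A^+,A^-)\ge c_0$, and a vector $s\in\{0,\pm1\}^N$ with $N/4$ entries of each sign, such that:*

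1. *The vector $s$ is a left and right eigenvector of $A^\pm$ with eigenvalue $\pm\lambda d$, where $\lambda\ge c_0$. All but four singular values of $A^\pm$ are $O(dK^{-1/4})$.*
2. *For every $m$ with $\Lambda_0\sqrt K\le m\le K$, the two graphs have the same set of rank-$m$ fits. Each such fit $C$ has rank exactly $m$, and $\sigma_\square(A^\pm\|C)=O(m^{-1/2})$.*
3. *The nodes with $s=1$ can be matched to the nodes with $s=-1$ so that matched nodes have identical rows and identical columns in all these fits.*

The proof is in Appendix D.1. Its idea is as follows. Suppose the local edge density is $p(w-g)$, where $g\approx\Gamma$. The best value for the fit is then an affine function of $1/w$. We take
$$w\;\propto\;\frac{1+\theta\xi_0\xi_1\xi_2}{1+\theta\xi_1+\theta\xi_2},$$
where $\xi_0=ss^\top$, and $\xi_1,\xi_2$ are independent sign matrices of rank $n$ with flat spectrum. Expanding $w$ produces a multiple of $\xi_0$, so the graph contains the bisection. In $1/w$, however, $\xi_0$ occurs only in products with the other signs. Once the fit has learned the denominator, its weighted residual is a multiple of $\xi_0\xi_1\xi_2$. This matrix is spread over $n^2$ directions, and further communities are better spent elsewhere.

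### 3.2 The doubly exponential lower bound

One might try to avoid this example by choosing the rank adaptively, for instance by inspecting how the loss decreases. The next theorem covers every such rule.

**Theorem 3.2.** *There is $c_1=c_1(\Gamma)>0$ with the following property. For every large $K$, there is a family $\mathcal F_K\subset\mathcal G_p$ of graphs with the same nodes, in-degrees and out-degrees, such that for every map $m:\mathcal F_K\to[K]$ some $A,A'\in\mathcal F_K$ satisfy:*

1. *$m(A)=m(A')$, and the two graphs have a common fit of this rank.*
2. *$d_\square(A,A')\ge c_1/\log\log K$.*

The proof is in Appendix D.2. A decoder that receives the common fit and its rank errs by at least $c_1/(2\log\log K)$ on one of the two graphs. Hence a guarantee of small error $\epsilon$, valid for every optimal fit at the chosen rank, requires $K\ge2^{2^{\Omega(1/\epsilon)}}$.

### 3.3 Decoding IBGs

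The standard correction for reweighted negative examples (Elkan, 2001), truncated near its pole, is
$$\mathcal D(c)=\frac e{1-e}\left(\frac1{\max\{1-(1-e)c,\;e/2\}}-1\right).$$
We apply it entrywise.

**Definition 3.1.** Let $B\ge1$ be an integer. A graph is *$(B,K)$-tame* if, for every integer $k\in[\log_2K,K]$, some matrix in $[-1,1]^{N\times N}$ of rank at most $k^B$ has loss at most $1/k$ above that of a rank-$k$ fit.

For example, a graph whose fits have entries in $[-1,1]$ is $(1,K)$-tame. Kouchly et al. (2025) assume this entry bound in their analysis of SGD.

**Theorem 3.3.** *Let $B\ge1$ be an integer and let $K$ be large in terms of $B,\Gamma,p$. There are nonempty sets $\mathcal M,\mathcal M'\subset[K]$, independent of the graph, such that the following holds for every $A\in\mathcal G_p$ and every choice of rank-$m$ fits $C_m$.*

1. *If $A$ is $(B,K)$-tame and $m$ is uniform in $\mathcal M$, then $\mathbb E\,d_\square(A,\mathcal D(C_m))=O_B(1/\log\log K)$.*
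2. *If $m$ is uniform in $\mathcal M'$, then $\mathbb E\,d_\square(A,\mathcal D(C_m))=O(1/\log^*K)$.*

*Moreover, all graphs in $\mathcal F_K$ are $(9,K)$-tame.*

Here $\log^*$ is the iterated logarithm. The proof is in Appendix E. For each $B\ge9$, Theorems 3.2 and 3.3 show that the best worst-case error on $(B,K)$-tame graphs, over all rank rules and decoders, is
$$\Theta(1/\log\log K).$$
The ranks in $\mathcal M$ are equally spaced in $\log\log m$. With the uniform distribution on $[K]$, the worst-case expected error over $\mathcal G_p$ stays constant by Theorem 3.1.

### 3.4 Sparse graphs

So far $K$ was large in terms of $p$. Any positive optimization tolerance removes this restriction from the lower bounds.

**Proposition 3.4.** *Let $K$ be large in terms of $\Gamma$ alone, and let $\delta>0$. There are $\Lambda_0=\Lambda_0(\Gamma)$, $N_0=N_0(\Gamma,K)$ and $d_0=d_0(\Gamma,K,\delta)$ such that the following holds for graphs with $N$ nodes and $E$ edges, whenever $N_0$ divides $N$ and $d_0N\le E\le N^2/(12(1+\Gamma))$.*

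1. *Some two graphs at cut distance at least $c_0/2$ have a common $\delta$-fit at every rank in $[\Lambda_0\sqrt K,K]$.*
2. *For every rule assigning ranks in $[K]$, some two graphs at cut distance at least $c_1/(2\log\log K)$ receive the same rank and have a common $\delta$-fit of this rank.*

The proof is in Appendix F.

## 4 Consequences for IBG neural networks

**Node classification.** An IBG neural network accesses the graph only through $U$ and $V$, and is equivariant to node permutations. Take a fit from Theorem 3.1. Since its rank is $m$, both $U\operatorname{diag}(r)$ and $V\operatorname{diag}(r)$ have full column rank. Matched nodes therefore have equal rows in $U$ and in $V$. With constant input features, every such network predicts the labels $s=\pm1$ with accuracy exactly $1/2$, however it is trained. In contrast, $s$ lies in the column space of the truncated SVD at every rank $m\ge4$.

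**Affiliations in $[0,1]$.** Implementations use the model $[0,1]^N$. For large $\tau$, every vector on the right of
$$\sum_{k=1}^m u_kv_k^\top=\sum_k(u_k+\tau\mathbf 1)(v_k+\tau\mathbf 1)^\top-\tau\Big(\sum_ku_k+\tfrac{m\tau}2\mathbf 1\Big)\mathbf 1^\top-\tau\mathbf 1\Big(\sum_kv_k+\tfrac{m\tau}2\mathbf 1\Big)^\top$$
is positive. So a rank-$m$ fit is an IBG with $m+2$ communities in that model. By Lemma B.1, deleting the last two singular components of a rank-$(m+2)$ fit costs $O(1/m)$. Our common fits are thus within $O(1/m)$ of the optimal loss in that model as well.

## 5 Conclusion

Small densifying cut similarity does not imply that an IBG determines the cuts of a graph, even when the IBG is a global minimizer. Recovering the cuts from one optimal IBG requires doubly exponential rank in the worst case, and this rank suffices for tame graphs of fixed density. For general graphs, we leave a gap between $1/\log\log K$ and $1/\log^*K$. Our examples have very many nodes compared with $K$, and we make no claim about natural graphs or about pipelines that store several fits.

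## A Related work

**Lower bounds for regularity.** Alon (2015) shows that approximation in cut distance can require rank $\Omega(1/p)$. Conlon & Fox (2012) show that weakly regular partitions can require $2^{\Omega(1/\epsilon^2)}$ parts. These results concern the best approximation of a given form, whereas ours concern the information in a particular minimizer. Placing an obstruction at each of many scales is an idea that goes back to Gowers (1997).

**Weighted low-rank approximation and embeddings.** Srebro & Jaakkola (2003) observe that weighted fits of different ranks need not be nested. Item 3 of Lemma B.1 is a form of the fixed-point property behind their EM algorithm. Davison & Austern (2021) show that different graphons can have the same optimal embedding kernel when that kernel must be positive semidefinite. Our fits have no such constraint. Seshadhri et al. (2020) show that low-rank embeddings miss local triangle structure. The structure lost here is global and has rank one.

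**Multiaccuracy and multicalibration.** Small densifying cut similarity is a multiaccuracy condition (Trevisan et al., 2009; Hébert-Johnson et al., 2018), with rectangles as tests. Our decoder needs the rectangles to be multiplied by a nonlinear function of the fit, which is a multicalibration condition. Casacuberta et al. (2025) use Boolean constructions to show that some multiaccurate predictors are useless under all post-processing. We must also force the uninformative predictor to be a global minimizer, at every rank. Błasiok et al. (2023) show that loss minimization over neural networks yields multicalibration at most sizes. Theorem 3.3 uses the same energy-increment principle, as do Lovász & Szegedy (2007) and Kouchly et al. (2025). Network sizes add under composition while ranks multiply under entrywise products, which explains the scale $\log\log K$.

## B Weighted low-rank minimizers

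**Normalization.** Let $\langle X,Y\rangle=N^{-2}\sum x_{ij}y_{ij}$, with norm $\|\cdot\|_F$. From now on, singular values $\sigma_k$ are divided by $N$, and $\|X\|_{\rm op}=\sigma_1(X)$. Let $\|X\|_\square=\max_{\mathcal U,\mathcal V}|\langle X,\mathbf 1_{\mathcal U}\mathbf 1_{\mathcal V}^\top\rangle|$. Then
$$\|X\|_\square\le\|X\|_{\rm op},\qquad|\langle X,Y\rangle|\le\|X\|_{\rm op}\sqrt{\operatorname{rank}Y}\,\|Y\|_F.\tag{1}$$
We write $\circ$ for the entrywise product. Quotients, and sums with scalars, are also entrywise. Set
$$g=\frac e{p(1-e)}=\frac\Gamma{1-(1+\Gamma)p}\in[\Gamma,2\Gamma].$$

Let $W$ be a nonnegative matrix whose entries have mean $1$, and suppose that $M=W+g$ has entries at most $b$. Define
$$\|X\|_M^2=\langle M\circ X,X\rangle,\qquad\ell(X)=\|X-W/M\|_M^2,\qquad R(X)=W-M\circ X.$$
Then $\ell(0)\le1$, and
$$\ell(X+\Delta)=\ell(X)-2\langle R(X),\Delta\rangle+\|\Delta\|_M^2.\tag{2}$$
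Let $\eta_m$ be the minimum of $\ell$ over matrices of rank at most $m$. It is attained, since $\ell$ is coercive and this set is closed.

For a graph, take $W=A/p$, $b=g+1/p$ and $X=(1-e)C$. Then $M=(q_{ij})/(p(1-e))$ and $W/M=(1-e)A$, so
$$\ell(X)=(1-e)\mathcal L_A(C),\qquad\|R(X)\|_\square=\sigma_\square(A\|C).$$
Fits therefore correspond to minimizers of $\ell$. In Appendices B–D, implied constants depend only on $\Gamma$ and $b$.

**Lemma B.1.** *Let $X$ be a rank-$m$ minimizer, $R=R(X)$ and $t=\sigma_m(X)$. Then:*

1. *$X^\top R=0$ and $RX^\top=0$.*
2. *$\|X\|_F^2\le1/g$, and hence $t\le(gm)^{-1/2}$.*
3. *$\|R\|_{\rm op}\le bt$.*

*Proof.* For any $Z$, the curves $X+\tau XZ$ and $X+\tau ZX$ have rank at most $m$. Differentiating (2) along them gives item 1. In particular $\langle R,X\rangle=0$, so $g\|X\|_F^2\le\|X\|_M^2=\ell(0)-\ell(X)\le1$.

For item 3, remove the $m$-th singular component of $X$ and add $1/b$ times the leading singular component of $R$. By item 1, the removed component is orthogonal to $R$ and to the added component. By (2), the loss increases by at most $bt^2-\|R\|_{\rm op}^2/b$. This quantity must be nonnegative. ∎

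The next lemma determines a global minimizer exactly on one part of the graph, without solving the problem on the rest.

**Lemma B.2.** *Let $\Pi$ be a coordinate projection with $\Pi W=W\Pi$. Suppose that $G=\Pi G\Pi$ and $R_G=\Pi W-M\circ G$ satisfy $G^\top R_G=R_GG^\top=0$. Let $\rho=\|R_G\|_{\rm op}$, and let $\sigma$ be the least nonzero singular value of $G$, with $\sigma=\infty$ if $G=0$. If a rank-$m$ minimizer $X$ has $t=\sigma_m(X)>0$ and*
$$\rho/t+bt/\sigma<g,$$
*then $\Pi X=X\Pi=G$.*

*Proof.* Put $R=R(X)$, $\Delta_1=\Pi X-G$ and $\Delta_2=X\Pi-G$. We have $M\circ\Delta_1=R_G-\Pi R$. Since $\langle R_G,G\rangle=\langle\Pi R,\Pi X\rangle=0$,
$$\|\Delta_1\|_M^2=\langle R_G,X\rangle+\langle R,G\rangle=:\mathcal E.$$
In the same way, $\|\Delta_2\|_M^2=\mathcal E$. With $\dagger$ denoting the pseudoinverse,
$$G=(X\Pi-\Delta_2)G^\dagger(\Pi X-\Delta_1),\qquad\Pi X\Pi=(G+\Delta_1)X^\dagger(G+\Delta_2).$$
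The matrix $R$ is orthogonal to every product that begins or ends with $X$. Likewise, $R_G$ is orthogonal to every product that begins or ends with $G$. Hence
$$\mathcal E=\langle R_G,\Delta_1X^\dagger\Delta_2\rangle+\langle R,\Delta_2G^\dagger\Delta_1\rangle\le\Big(\frac\rho t+\frac{bt}\sigma\Big)\|\Delta_1\|_F\|\Delta_2\|_F\le\Big(\frac\rho t+\frac{bt}\sigma\Big)\frac{\mathcal E}g.$$
This forces $\mathcal E=0$. ∎

## C Construction of the graphs

Our graphs are disjoint unions of two or three *components* of equal size. We first define a weighted template $W^0$ and then realize it by a graph.

### C.1 Components

A component is specified by a rational *mean* $\mu\in[2,5]$ and by *dimensions* $n_0,\dots,n_{L-1}$ with $n_{j+1}=n_j^2$. Its nodes $x$ are all tuples of the following labels:

- a strip index in $\{0,\dots,L-1\}$, a sign $s(x)$, and a copy index $z(x)\in\mathbb Z_T$;
- for each $j<L$ and $k\in\{1,2\}$, a signed standard basis vector $u_{jk}(x)\in\mathbb R^{n_j}$ and a vector $v_{jk}(x)\in\{\pm1\}^{n_j}$.

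We add unused labels to equalize the sizes of the components. A *class* consists of $T$ nodes that differ only in $z$. *Twins* are two nodes that differ only in $s$.

For $x$ in strip $j$ and $y$ in the same component, define the signs
$$\xi_0=s(x)s(y),\qquad\xi_k=u_{jk}(x)^\top v_{jk}(y)\quad(k=1,2).$$
Let $\omega^2$ be the fraction of all $N^2$ entries that lie in this strip-by-component rectangle. For $S\subset\{0,1,2\}$, let $\Xi_{j,S}$ equal $\prod_{k\in S}\xi_k$ on the rectangle and zero elsewhere.

The labels of a uniform node are independent. The coordinates of each $u_{jk}$ are centered, orthogonal and of equal norm, and so are those of each $v_{jk}$. Expanding the inner products therefore gives an SVD of $\Xi_{j,S}$, and shows the following.

- **(P1)** With $a=|S\setminus\{0\}|$, the matrix $\Xi_{j,S}$ has rank $n_j^a$, and its nonzero singular values equal $\omega n_j^{-a/2}$.
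- **(P2)** Distinct matrices $\Xi_{j,S}$ have orthogonal column spaces. Their row spaces are also orthogonal, unless they have the same $S\subset\{0\}$.

Set
$$\theta=\frac1{10(5+g)},\qquad\beta=\frac{2\theta^3}{1-2\theta^2},\qquad\kappa=(\mu+g)\frac{1-4\theta^2}{1-2\theta^2},$$
$$h=1+\theta\xi_1+\theta\xi_2,\qquad w=\frac{\kappa(1+\theta\xi_0\xi_1\xi_2)}h.$$
The template is $W^0=w-g$ within a component and zero between components. Checking the four values of $(\xi_1,\xi_2)$ gives
$$\frac1h=\frac{1-2\theta^2-\theta\xi_1-\theta\xi_2+2\theta^2\xi_1\xi_2}{1-4\theta^2}.$$
Thus, for uniform signs,
$$\mathbb E[w\mid\xi_0]=(\mu+g)(1+\beta\xi_0),\qquad\mathbb E[w\mid\xi_1,\xi_2]=\kappa/h.\tag{3}$$
Also $|w/(\mu+g)-1|\le4\theta$, so $w\in[g+1,g+6]$. Note that $\beta$ is bounded below in terms of $\Gamma$ alone.

### C.2 From templates to graphs

The matrix $pW^0$ takes finitely many rational values $\alpha\in[0,1/2]$. Let $T$ be a multiple of their denominators. For each $\alpha$, choose a set $S_\alpha\subset\mathbb Z_T$ of size $\alpha T$ whose nontrivial Fourier sums are $O(\sqrt{T\log T})$. A random set has this property by Hoeffding's inequality. Join $x$ to $y$ when $z(x)+z(y)\in S_{pW^0_{xy}}$, and let $W=A/p$.

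Let $Y$ have entries in $[-1,1]$ and be constant on every pair of classes. Every class block of $(W-W^0)\circ Y$ has zero row and column sums. Its singular values are bounded by the Fourier sums, up to normalization, so
$$\|(W-W^0)\circ Y\|_{\rm op}\le\nu,\qquad\text{where }\nu\to0\text{ as }T\to\infty.\tag{4}$$
We take $T$ so large that $\nu\le\omega/n$ for every dimension $n$ in use.

### C.3 The minimizers on a component

Define a matrix $G$, supported on one component, by giving each strip one of three states and setting $G=1-g/f$ there. Its residual with respect to the template is $g(w/f-1)$.

| State | $f$ | Monomials of $G$ | Monomials of the residual |
|---|---|---|---|
| coarse | $(\mu+g)(1+\beta\xi_0)$ | $1,\ \xi_0$ | only those containing $\xi_1$ or $\xi_2$ |
| blind | $\kappa/h$ | $1,\ \xi_1,\ \xi_2$ | $\xi_0\xi_1\xi_2$ |
| exact | $w$ | $1,\ \xi_1,\ \xi_2,\ \xi_0\xi_1,\ \xi_0\xi_2,\ \xi_0\xi_1\xi_2$ | none |

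The table follows from (3) and from the three values of $1/f$:
$$\frac{1-\beta\xi_0}{(\mu+g)(1-\beta^2)},\qquad\frac h\kappa,\qquad\frac{h(1-\theta\xi_0\xi_1\xi_2)}{\kappa(1-\theta^2)}.$$
Since $f\in[g+1,g+6]$, the entries of $G$ on the component lie in $[\frac1{g+1},\frac6{g+6}]\subset[0,1-e]$. Every listed coefficient of $G$ therefore has magnitude $\Theta(1)$. Every coefficient of the residual is $O(1)$.

In each state, the residual avoids $1$, $\xi_0$ and the monomials of $G$. Passing to the graph adds $\Pi(W-W^0)\circ(1-G)$ to the residual. This term annihilates class-constant vectors on both sides. By (P2), every assignment of states satisfies
$$G^\top R_G=R_GG^\top=0.\tag{5}$$

**Lemma C.1.** *There is an integer $\Lambda=\Lambda(\Gamma,b)\ge2$ such that the following holds for every component with $n_0\ge\Lambda$. Let $X$ be a rank-$m$ minimizer for the whole graph, and let $t=\sigma_m(X)$.*

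1. *If $\Lambda\omega/n_j\le t\le\omega/(\Lambda\sqrt{n_j})$, then $X$ agrees, on all rows and columns of the component, with the matrix $G$ that is exact on strips $i<j$, blind on strip $j$, and coarse on strips $i>j$.*
2. *If $m\le n_j$, then $t\ge\omega/(\Lambda\sqrt{n_j})$.*

*Proof.* Write $n=n_j$ and take $G$ as in item 1. Merge its terms with $S=\emptyset$ into one rank-one matrix, and its terms with $S=\{0\}$ into another. Each of these is zero or has singular value $\Omega(\omega)$. All terms now have orthogonal row spaces and orthogonal column spaces. Since $n_i\le\sqrt n$ for $i<j$ and $n_i\ge n^2$ for $i>j$, (P1) and (4) give
$$\sigma=\Omega(\omega/\sqrt n),\qquad\rho=O(\omega/n).$$
Under the hypothesis of item 1, $\rho/t+bt/\sigma=O(1/\Lambda)$. For large $\Lambda$, Lemma B.2 applies.

For item 2, let $\Pi_j$ project onto strip $j$, and let $\Delta=\Pi_j(G-X)$. Its rank is at most $2n+1+m\le4n$. The matrix $\Pi_jG$ has at least $2n$ singular values of size $\Omega(\omega/\sqrt n)$. As $m\le n$, the Eckart–Young theorem gives $\|\Delta\|_F=\Omega(\omega)$. By (1) and Lemma B.1,
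$$g\|\Delta\|_F^2\le\|\Delta\|_M^2=\langle R(X)-R_G,\Delta\rangle\le2(bt+\rho)\sqrt n\,\|\Delta\|_F.$$
Hence $bt\ge\Omega(\omega/\sqrt n)-O(\omega/n)$. Since $n\ge\Lambda$, item 2 follows for large $\Lambda$. ∎

## D Proofs of the lower bounds

Permuting rows permutes the weights with them. Thus, for a permutation matrix $P$, the fits of $PA$ are exactly the matrices $PC$, where $C$ is a fit of $A$.

### D.1 Proof of Theorem 3.1

Let $A^+$ consist of two components with $\mu=2$ and one strip each, so that $\omega=1/2$. The first has dimension $n=\lceil\Lambda^2\sqrt K\rceil$ and the second has dimension $K$. Let $s$ be the sign label on the first component, extended by zero. Let $P$ swap all twins of the first component, and set $A^-=PA^+$.

By (3) and (P2), all rows and columns of $W$ have mean $1$. Moreover, $s$ is a left and right eigenvector of $W/N$ with eigenvalue $\lambda=(2+g)\beta/2$. Since $Ps=-s$, the corresponding eigenvalue for $A^-$ has the opposite sign. The monomials $1$ and $\xi_0$ of the two components have total rank four. The remainder has operator norm $O(n^{-1/2})$ by (P1) and (4). The rectangle $\{s=1\}\times\{s=1\}$ gives $d_\square(A^+,A^-)\ge\lambda/4\ge\beta/4$. This proves item 1 and the distance bound.

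Let $4\Lambda^2n/g\le m\le K$, and let $X$ be a rank-$m$ minimizer for $A^+$. Item 2 of Lemma C.1, applied to the second component, and Lemma B.1 give
$$\frac{\Lambda\omega}n\le\frac\omega{\Lambda\sqrt K}\le\sigma_m(X)\le\frac1{\sqrt{gm}}\le\frac\omega{\Lambda\sqrt n}.$$
So $X$ has rank $m$. By item 1 of Lemma C.1, it is blind on the first component. Twins in that component have identical rows and columns, which proves item 3. In particular $PX=X$ for every minimizer, so the two sets of fits coincide. Finally, $\|R(X)\|_\square\le b/\sqrt{gm}$ by Lemma B.1. ∎

### D.2 Proof of Theorem 3.2

**The family.** Let $L=\lceil\log_2\log_2K\rceil$. Take two components with $L$ strips, mean $\mu=(9-1/L)/2$, and dimensions
$$n_j=\Lambda^{8\cdot2^j}\qquad\text{and}\qquad n_j'=\Lambda^{12\cdot2^j}.$$
Add a third, *faint* component of the same size, with a single strip and template $(1+\xi_0)/L$. The whole template has mean $1$, and the first two components have $\omega=1/(3\sqrt L)$. Let $A_0$ be the resulting graph. The family $\mathcal F_K$ consists of the graphs obtained by choosing, for each pair of twins, whether to swap their rows. These swaps preserve all degrees.

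**Every fit is blind on some strip.** Let $X$ be a rank-$m$ minimizer for $A_0$, with $m\in[K]$. We claim that in some strip, all twins have identical rows in $X$.

Since $n_{L-1}\ge K^4$, item 2 of Lemma C.1 lets us write $t=\sigma_m(X)=\omega\Lambda^{-a}$ with $a\le4\cdot2^{L-1}+1$. Item 1 of that lemma applies to

- strip $j$ of the first component when $a\in[5\cdot2^j,\,7\cdot2^j]$;
- strip $j$ of the second component when $a\in[7\cdot2^j,\,11\cdot2^j]$.

These intervals cover $[5,\,11\cdot2^{L-1}]$, so the claim holds if $a\ge5$.

If $a<5$, apply Lemma B.2 to the faint component with $G=0$. Here $\rho\le1/(3L)+\nu\le2/L$, so $\rho/t\le6\Lambda^5/\sqrt L<g$ for large $K$. Then $X$ vanishes on the rows of that component, and the claim holds again.

**Defeating a rank rule.** Given a rule, some rank $m$ is assigned to at least a $1/K$ fraction of all choices of swaps. Fix a rank-$m$ minimizer $X$ for $A_0$ and a strip as in the claim. Let $r$ be the number of twin pairs in this strip. By averaging, we can fix the swaps outside the strip so that at least $2^r/K$ choices inside it receive rank $m$.

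A Hamming ball of radius $r/3$ contains at most $2^r\exp(-r/18)$ choices, which is less than $2^r/K$ for large $T$. So two choices $P,P'$ that receive rank $m$ differ on at least $r/3$ pairs, all in this strip. Since $PX=P'X$, the graphs $A=PA_0$ and $A'=P'A_0$ have a common fit.

From each pair on which the choices differ, put into $\mathcal U$ the node whose row in $A$ comes from the twin with $s=1$. Let $\mathcal V$ be the $N/6$ nodes of the component with $s=1$. In the first two components $r=N/(6L)$. By (3), the averages over $\mathcal V$ of two twin rows of $W$ differ by $2(\mu+g)\beta\ge4\beta$. Hence
$$d_\square(A,A')\ge\frac1{18L}\cdot\frac16\cdot4\beta=\frac\beta{27L}.$$
In the faint component $r=N/6$ and the averages differ by $2/L$. This gives the larger bound $1/(54L)$. ∎

## E Proof of the decoding theorem

In Lemma E.1 and its proof, all products and powers of matrices are entrywise. Rank is submultiplicative under this product. Let $\phi(y)=1/\max\{y,e/2\}$. For $X=(1-e)C$,
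$$d_\square(A,\mathcal D(C))=\|M-g\,\phi(1-X)\|_\square.$$

**Lemma E.1.** *Let $\Phi(k)\ge k$ be integer valued, and let $k_0\ge4$ be an integer. Put $\Phi_i=\Phi(k_i)$, $m_i=\Phi_i^5$ and $k_{i+1}=\Phi_i^9$. Suppose that for each $i<I$ there is a matrix $G_i$ of rank at most $\Phi_i$, such that $Y_i=1-G_i$ has entries in $[e,2]$ and $\ell(G_i)\le\eta_{k_i}+1/k_i$. Then any rank-$m_i$ minimizers $X_i$ satisfy*
$$\sum_{i<I}\|M-g\,\phi(1-X_i)\|_\square=O(1),$$
*with a constant depending only on $\Gamma$ and $p$.*

*Proof.* **Energy gaps.** Let $\gamma_i=\eta_{k_i}-\eta_{k_{i+2}}+1/k_i$, so that $\sum_i\gamma_i\le3$. Let $Z$ be $G_i$, $X_i$ or, when defined, $G_{i+1}$. Then $\ell(Z)\le\eta_{k_{i+2}}+\gamma_i$ and $\operatorname{rank}Z\le k_{i+2}/4$. Minimizing (2) along a line through $Z$ gives
$$|\langle R(Z),\Delta\rangle|\le\sqrt{\gamma_i}\,\|\Delta\|_M\qquad\text{if }\operatorname{rank}\Delta\le k_{i+2}/2.\tag{6}$$
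Two such matrices satisfy $\|Z-Z'\|_M^2=\langle R(Z')-R(Z),Z-Z'\rangle$. By (6),
$$\|X_i-G_i\|_F=O(\sqrt{\gamma_i}),\qquad\|G_{i+1}-G_i\|_F=O(\sqrt{\gamma_i}).\tag{7}$$

**A low-rank reciprocal.** We take one step of Richardson's iteration per scale:
$$\Psi_0=0,\qquad\Psi_{i+1}=(1-Y_i/2)\Psi_i+1/2.$$
By induction, $\Psi_i$ has entries in $[0,1/e]$ and rank at most $k_i$. Let $\epsilon_i=\|1-Y_i\Psi_i\|_F$. The identity $1-Y_i\Psi_{i+1}=(1-Y_i/2)(1-Y_i\Psi_i)$ and (7) give
$$\epsilon_0=1,\qquad\epsilon_{i+1}\le(1-e/2)\epsilon_i+O(\sqrt{\gamma_i}).$$
Minkowski's inequality now yields $\sum_{i<I}\epsilon_i^2=O(1)$.

**One Newton step.** Fix $i$. Write $Y=1-X_i$, $\Psi=\Psi_i$ and $H=2\Psi-\Psi^2Y$. Since $R:=R(X_i)=MY-g$,
$$M-g\phi(Y)=M(1-Y\Psi)^2+g\big(H-\phi(Y)\big)+RH.\tag{8}$$

By (7), $\|1-Y\Psi\|_F^2=O(\epsilon_i^2+\gamma_i)$. Where $Y\ge e/2$, we have $\phi(Y)-H=(1-Y\Psi)^2/Y$. Where $Y<e/2$, we have $|Y-Y_i|\ge e/2$, so $|\phi(Y)-H|=O(1+|Y|)=O((Y-Y_i)^2)$. The first two terms of (8) thus have mean absolute entry $O(\epsilon_i^2+\gamma_i)$, which also bounds their cut norms.

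For the last term, let $J$ be the indicator of a rectangle, and split
$$JH=J(2\Psi-\Psi^2Y_i)+J\Psi^2(X_i-G_i).$$
The first summand has bounded entries and rank at most $3\Phi_i^3$. By (1) and Lemma B.1, its inner product with $R$ is $O(\Phi_i^{3/2}m_i^{-1/2})=O(1/k_i)=O(\gamma_i)$. The second summand has rank at most $2\Phi_i^7\le k_{i+2}/2$. By (6) and (7), its inner product with $R$ is $O(\gamma_i)$.

The cut norm of (8) is therefore $O(\epsilon_i^2+\gamma_i)$. Summing over $i$ finishes the proof. ∎

**Proof of Theorem 3.3.** For both items, let $I$ be maximal with $k_I\le K$, and use the ranks $m_0,\dots,m_{I-1}$. Lemma E.1 bounds the average error by $O(1/I)$.

*Item 1.* Take $\Phi(k)=k^B$ and $k_0=\lceil\log_2K\rceil$. The matrices of Definition 3.1, multiplied by $1-e$, serve as the $G_i$. Since $k_i=k_0^{(9B)^i}$, we have $I=\Omega_B(\log\log K)$.

*Item 2.* We construct the $G_i$ for $\Phi(k)=2^{k^2}$ and a large constant $k_0$. This gives $I=\Omega(\log^*K)$.

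Write the SVD of a rank-$k$ minimizer as $\sum_{l\le k}\sigma_lu_lv_l^\top$, where each vector has mean square $1$. By Lemma B.1, $\sum_l\sigma_l\le\sqrt{k/g}$. Set to zero each row on which some $|u_l|$ exceeds $k^2$, and do likewise for columns. This affects at most a $k^{-3}$ fraction of each, so it raises $\ell$ by at most $2bk^{-3}$.

Round the remaining coordinates towards zero to multiples of $k^{-4}$. Each entry, and hence the loss, changes by $O(k^{-3/2})$. The result is constant on the blocks of a row partition and a column partition, each with at most $(2k^6+1)^k\le2^{k^2}$ parts. Replace its value on each block by the $M$-weighted mean of $W/M$. This does not increase the loss, and puts all entries in $[0,1-e]$. For large $k$, the final loss is at most $\eta_k+1/k$.

*Tameness of $\mathcal F_K$.* Row permutations preserve tameness, so consider $A_0$. Given $k\in[\log_2K,K]$, let $G$ be exact on strips of dimension at most $k^4$ and coarse on the other strips. On the faint component, let $G=W^0/(W^0+g)$. Then $G/(1-e)$ has entries in $[0,1]$ and rank at most $12Lk^8+2\le k^9$.

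By (P1), (P2) and $\nu\le K^{-4}$, we have $\|R(G)\|_{\rm op}=O(k^{-2})$. As in (5), $\langle R(G),G\rangle=0$. For a rank-$k$ minimizer $X$, (1) and (2) give
$$\ell(G)-\ell(X)\le2\langle R(G),X\rangle=O(k^{-3/2}).$$
This is at most $(1-e)/k$ for large $K$. ∎

## F Extending the lower bounds to sparse graphs

**Proof of Proposition 3.4.** Put $p=E/N^2$. The arguments of Appendix D apply to the template $W=W^0$ itself, with $\nu=0$ and $b=2\Gamma+6$. Their constants then depend only on $\Gamma$. Let $N_0$ be a common multiple of the numbers of classes in the two constructions. The class size $T$ is large when $d_0$ is large.

Sample edges independently with probabilities $pW^0$, and then add or delete edges to obtain exactly $E$. Bernstein's inequality and a union bound over the $4^N$ rectangles give a graph for which $W=A/p$ satisfies $\|W-W^0\|_\square=O(d^{-1/2})$, with an absolute constant. Applying the row swaps to this graph reproduces the template's cut distances up to $O(d^{-1/2})$. It remains to show that a rank-$m$ minimizer $X^0$ of the template, with $m\le K$, gives a $\delta$-fit of $A$.

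Define
$$\tilde\ell_W(X)=g\|X\|_F^2+\langle W,(1-X)\circ(1-X)\rangle.$$
This differs from $\ell$ by a constant, and for the graph it equals $(1-e)\mathcal L_A(C)+e$. Call $X=\sum_{l\le m}\sigma_lu_lv_l^\top$ *$\tau$-bounded* if $\sum_l|\sigma_l|\le\sqrt{K/\Gamma}$ and all coordinates of the vectors have magnitude at most $\tau$. Expanding the square into rank-one terms shows that such a matrix satisfies
$$|\tilde\ell_W(X)-\tilde\ell_{W^0}(X)|\le4\big(1+\tau^2\sqrt{K/\Gamma}\big)^2\|W-W^0\|_\square=o(1).\tag{9}$$
Here and below, $o(1)$ refers to $d\to\infty$ with $\Gamma,K,\tau$ fixed.

Each row of $X^0$ is the unique minimizer, over the row space of $X^0$, of a strictly convex quadratic that depends only on its class. The same holds for columns. So $X^0$ is constant on pairs of classes, and is therefore $\sqrt{N_0}$-bounded.

Now let $X$ be a rank-$m$ minimizer for the graph, and let $\tau\ge\sqrt{N_0}$. Normalize its singular vectors to have mean square $1$. Set to zero the rows and columns where one of them exceeds $\tau$ in magnitude. This affects at most a $K/\tau^2$ fraction of each and gives a $\tau$-bounded matrix $X'$. The value of $\tilde\ell_W$ increases by at most the $W$-mass of these rows and columns, which is at most $12K/\tau^2+o(1)$. Using (9) twice,
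$$\tilde\ell_W(X^0)\le\tilde\ell_{W^0}(X')+o(1)\le\tilde\ell_W(X)+12K/\tau^2+o(1).$$

Finally, entrywise minimization gives $\tilde\ell_{W^0}\ge g/(g+6)$, while $e=g/(g+1/p)\le g/(g+12)$. So for large $d$, the loss $\mathcal L_A(X^0/(1-e))$ is bounded below by a positive constant depending only on $\Gamma$. Choosing $\tau$ and then $d_0$ large makes its relative excess over the minimum at most $\delta$. ∎
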